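# Three Fixed Subgraphs Match Every Adaptive Schedule in Walk-Summable Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*— Embedded subgraph algorithms compute the mean of a Gaussian graphical model by solving a sequence of problems on tractable subgraphs. Their speed depends on the sequence, and it has been unclear how much can be gained by choosing it adaptively or by planning it in advance. We show that in walk-summable models the gain is limited to a constant factor. Take any class of subgraphs closed under edge deletion and disjoint union, such as forests, subgraphs of bounded treewidth, or partitions into small blocks. We prove that the class has three members whose covariance matrices, added together, dominate that of every member up to an absolute constant. Cycling through these three is competitive with every schedule, including schedules chosen with full knowledge of the data. If some schedule reduces the walk-sum error bound by a factor $\varepsilon^2$ in $N$ iterations, the fixed cycle reduces it by a factor $2\varepsilon$ in $O(N+\log(1/\varepsilon))$ iterations. For spanning trees, two suffice, and we construct them in nearly linear time from the diagonally dominant form of the model. Neither the number three nor the number two can be lowered in the domination results.**

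***Index Terms*— Gauss-Markov random fields, Embedded Trees, walk-sums, subgraph preconditioners, adaptivity gap, maximum walk-sum tree, Hardy inequality.**

## I. Introduction

Estimation in a Gaussian graphical model amounts to solving a linear system $Jx=h$, where the information matrix $J$ is sparse with respect to a graph. The Embedded Trees (ET) algorithm [1] does this by repeatedly solving the model $J_S$ obtained by keeping only the edges of a tractable subgraph $S$. Block Jacobi, block Gauss-Seidel, and related algorithms for sensor networks [2] have the same form. In all of them the main design decision is which subgraph to use at each iteration.

Chandrasekaran, Johnson, and Willsky [3] proved that every sequence of subgraphs gives a convergent ET iteration when the model is walk-summable [4]. They used this freedom to select each tree from the current residual, by a greedy relaxation of a *maximum walk-sum tree* problem. In their experiments two alternating trees were faster than one, and adaptively chosen trees were faster still. They asked when their choice of tree is near-optimal, and how to choose several successive trees jointly. Behind both questions lies a more basic one: how fast is the best possible schedule, and how complicated must it be?

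Later work has analyzed particular selection rules. Rates are known for greedy and randomized Schwarz and relaxation methods [5, 6], and for greedy coordinate and block rules, including rules that select tree-structured blocks [7, 8]. Resampling the blocks can also be far better than keeping a single partition [9]. These results bound a given rule or compare two rules. To our knowledge, no earlier result compares a fixed collection of subgraphs with the best adaptive schedule drawn from an entire tractable class.

In this paper we make that comparison. For every walk-summable model, and every class $\mathcal F$ closed under edge deletion and disjoint union, we show that there are $S_1,S_2,S_3\in\mathcal F$ with

$$J_S^{-1}\preceq C\left(J_{S_1}^{-1}+J_{S_2}^{-1}+J_{S_3}^{-1}\right)\qquad\text{for all }S\in\mathcal F. \tag{1}$$

The constant does not depend on the graph, the weights, the condition number, or the class. The three subgraphs lie in $\mathcal F$ itself, so no increase in treewidth or block size is needed. This is surprising even on a regular grid: in $d$ dimensions, a cover by small subdomains with uniform overlap requires $d+1$ colors. For trees, two subgraphs suffice, and a simple deterministic procedure finds them.

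We then prove that cycling through these subgraphs is competitive with arbitrary lookahead. The comparison holds for each individual vector $h$ in terms of the walk-sum error bound, which is the exact error in attractive models with $h\ge0$. It also holds for the exact worst-case error in every walk-summable model. Thus passing from one tree to two can gain a factor proportional to the number of variables, while passing from the right two trees to arbitrary schedules gains only a constant.

Several of our tools come from elsewhere. The proof of (1) adapts the random projection argument of Hardt, Kinderlehrer, and Lin for maps into the two-sphere [10], together with hole filling [11] and integration over truncation levels [12]. The new step is to encode a triple of subgraphs by a sphere-valued map, so that a change of sign in one coordinate exchanges one subgraph for another. The passage from a partition of unity to a matrix inequality is standard in Schwarz theory [13]. Our bound on lookahead is an analogue of Gao's inequality for products of projections [14].

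The results concern the number of iterations of the algorithms of [3], whose cutting matrices have zero diagonal. We do not claim to improve on nearly linear time solvers outside this family [15]. Our constants are large, so the theorems do not conflict with the moderate speedups observed in [3]. For a general class $\mathcal F$, the construction need not be efficient.

Section II gives the background. Section III constructs the three subgraphs, and Section IV the two trees. Section V compares the fixed cycle with adaptive schedules, and Section VI shows that fewer subgraphs do not suffice. Section VII concludes. The longer proofs are in the appendix.

## II. Walk-Summable Models and Subgraph Schedules

### A. Models and tractable classes

Let $J$ be a symmetric matrix with positive diagonal. Its nonzero off-diagonal entries define a graph $\mathcal G=(V,\mathcal E)$, which we assume is connected. Write $J_{uv}=-\sigma_{uv}c_{uv}$ for $uv\in\mathcal E$, where $c_{uv}>0$ and $\sigma_{uv}=\pm1$. Let $\bar J$ be obtained by setting every $\sigma_{uv}=1$. The model is *walk-summable* if $\bar J\succ0$, which implies $J\succ0$ [4]. It is *attractive* if $J=\bar J$. All models below are walk-summable. The symbols $\le$ and $|\cdot|$ act entrywise, and $\|x\|_J^2=x^TJx$.

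We identify a spanning subgraph with its edge set $S$. The matrix $J_S$ retains the diagonal of $J$ and the entries on $S$, and $K_S=J_S-J$ is the cutting matrix. Expanding inverses as sums over walks gives $|J_S^{-1}|\le\bar J_S^{-1}$.

Rescale the variables by a positive vector $\psi$ with $\bar J\psi\ge0$, for example $\psi=\bar J^{-1}\mathbf 1$. This makes $J$ diagonally dominant, and it preserves the iterations, error norms, and semidefinite inequalities that we consider. We therefore assume that $\kappa_v=J_{vv}-\sum_uc_{uv}\ge0$ for all $v$. Then

$$x^TJ_Sx=\sum_v\kappa_vx_v^2+\sum_{uv\in S}c_{uv}(x_u-\sigma_{uv}x_v)^2+\sum_{uv\in\mathcal E\setminus S}c_{uv}(x_u^2+x_v^2). \tag{2}$$

Comparing terms shows that

$$J_H\preceq2J_S\quad\text{if }S\subseteq H,\qquad\qquad |x|^T\bar J_S|x|\le x^TJ_Sx. \tag{3}$$

For $x\ge0$ we use the notation

$$b^S_{uv}(x)=(x_u-x_v)^2+2x_ux_v\mathbf 1\{uv\notin S\},\qquad D_S(x)=\sum_{uv\in\mathcal E}c_{uv}b^S_{uv}(x),$$

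so that $D_S(x)\le x^T\bar J_Sx$.

**Definition 1:** A nonempty class $\mathcal F$ of subgraphs of $\mathcal G$ is *admissible* if it is closed under deleting edges, and if $S\cup S'\in\mathcal F$ whenever $S,S'\in\mathcal F$ have no non-isolated vertex in common.

Forests, planar subgraphs, and subgraphs of treewidth at most $k$ form admissible classes. So do the subgraphs whose components each have at most $k$ vertices, or each lie inside one of a prescribed list of subdomains.

### B. Schedules

An estimate $\widehat x$ has error $e=J^{-1}h-\widehat x$ and residual $r=Je$. A *step* consists of a subgraph $S\in\mathcal F$ and a diagonal matrix $\Omega$ whose entries lie in $[0,1]$ and are constant on each component of $S$. It adds $\delta=\Omega J_S^{-1}r$ to the estimate. Since $\Omega$ commutes with $J_S$, the new error and residual are

$$e'=\left(I-\Omega+\Omega J_S^{-1}K_S\right)e,\qquad r'=(I-\Omega)r+K_S\delta. \tag{4}$$

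Taking $\Omega=I$ gives ET. Taking entries in $\{0,1\}$ gives the block Gauss-Seidel and hybrid updates of [3]. A *schedule* is a sequence of steps, started from $\widehat x=0$. It may depend on $J$ and $h$ in any way.

### C. The walk-sum error bound

Run a given schedule on $(\bar J,|h|)$ as well, and let $\bar e$, $\bar r$, and $\bar\delta$ be the corresponding quantities. For the algorithms of [3], $\bar e_v$ is the absolute walk-sum, re-weighted by $|h|$, over the walks ending at $v$ that have not yet been computed. Induction using (4) gives $|\delta|\le\bar\delta$ and $|r|\le\bar r$. Hence

$$\|e\|_J^2=r^TJ^{-1}r\le\bar r^T\bar J^{-1}\bar r=\|\bar e\|^2_{\bar J}=:\Phi. \tag{5}$$

We call $\Phi$ the *walk-sum error bound*. Equality holds in (5) if $J$ is attractive and $h\ge0$.

In an attractive model, call $e$ *superharmonic* if $Je\ge0$. Such a vector is nonnegative. We use two monotonicity properties.

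- **(M1)** A step preserves the entrywise order of errors, and it maps a superharmonic $e$ to a superharmonic $e'\le e$. This follows from (4), since $J_S^{-1}\ge0$ and $K_S\ge0$.
- **(M2)** If $e\le f$ are superharmonic, then $\|e\|_J^2\le f^TJe\le\|f\|_J^2$.

## III. Three Subgraphs for Any Admissible Class

### A. Covers

A *cover* consists of subgraphs $S_1,\dots,S_q\in\mathcal F$ and functions $p_i:V\to[0,1]$ with $\sum_ip_i\equiv1$. The *defect* of an edge is

$$d_{uv}=\sum_ib^{S_i}_{uv}(p_i)\le2.$$

It is small when the functions vary slowly across the edge, and each $p_i$ is small there unless $S_i$ contains the edge. We look for covers whose defects satisfy a Hardy inequality with respect to every tractable subgraph.

**Definition 2:** A cover is *$\Lambda$-good* if, for all $S\in\mathcal F$ and $x\ge0$,

$$\sum_{uv\in\mathcal E}c_{uv}d_{uv}\min(x_u^2,x_v^2)\le\Lambda\,x^T\bar J_Sx. \tag{6}$$

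Given such a cover, put $\Gamma=3\Lambda+4$ and $B=\sum_iJ_{S_i}^{-1}$. Define the diagonal matrix $M$ by

$$x^TMx=\sum_{uv\in\mathcal E}c_{uv}d_{uv}(x_u^2+x_v^2). \tag{7}$$

**Proposition 1:** For a $\Lambda$-good cover, every $S\in\mathcal F$, and every edge set $H\supseteq S$,

$$J_S^{-1}\preceq(2\Lambda+4)\sum_iJ_{S_i\cap H}^{-1}. \tag{8}$$

Moreover,

$$M\preceq\Gamma J_S,\qquad\qquad B\succeq(2J+M)^{-1}. \tag{9}$$

The same statements hold for the model $\bar J$, with the same cover and the same $M$.

**Proof**: Write $p_ix$ for the entrywise product. We claim that, for every real vector $x$,

$$\sum_i(p_ix)^TJ_{S_i\cap H}(p_ix)\le2x^TJ_Hx+2\sum_{uv}c_{uv}d_{uv}\min(x_u^2,x_v^2). \tag{10}$$

Expand both sides using (2). The vertex terms and the edges outside $H$ are handled by $\sum_ip_i^2\le1$. Consider an edge $uv\in H$, labeled so that $|x_v|\le|x_u|$. Define $f,g\in(\mathbb R^2)^q$ by $f_i=(p_i(u),0)$, and by $g_i=(p_i(v),0)$ if $uv\in S_i$ and $g_i=(0,p_i(v))$ otherwise. Then $\|f\|\le1$ and $\|f-g\|^2=d_{uv}$. The edge contributes $c_{uv}$ times

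$$\|x_uf-\sigma_{uv}x_vg\|^2\le2(x_u-\sigma_{uv}x_v)^2+2x_v^2d_{uv},$$

which proves (10).

Since $x=\sum_ip_ix$, the Cauchy-Schwarz inequality gives

$$(r^Tx)^2\le\Big(\sum_ir^TJ_{S_i\cap H}^{-1}r\Big)\Big(\sum_i(p_ix)^TJ_{S_i\cap H}(p_ix)\Big).$$

By (3), (6), and (10), the last factor is at most $(4+2\Lambda)x^TJ_Sx$. Taking $x=J_S^{-1}r$ gives (8). When $H=\mathcal E$, the last factor is also at most $x^T(2J+M)x$. Taking $x=(2J+M)^{-1}r$ gives the bound on $B$.

Finally, $x_u^2+x_v^2\le3\min(x_u^2,x_v^2)+2(|x_u|-|x_v|)^2$. Together with $d_{uv}\le2$, (3), and (6), this gives $M\preceq\Gamma J_S$. Definition 2 does not involve the signs $\sigma_{uv}$, so the argument also applies to $\bar J$. □

### B. Exchanging subgraphs on the sphere

A *configuration* consists of $S_1,S_2,S_3\in\mathcal F$ and a map $\theta:V\to\mathbb R^3$ with $\theta(v)\ge0$ and $\|\theta(v)\|=1$. Its edge costs and total cost are

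$$w_{uv}=\sum_{i=1}^3b^{S_i}_{uv}(\theta_i)\le2,\qquad W=\sum_{uv}c_{uv}w_{uv}.$$

A configuration gives a cover with $p_i=\theta_i^2$. Since $0\le\theta_i\le1$, the defects of this cover satisfy $d_{uv}\le4w_{uv}$.

The next lemma, proved in Appendix A, inserts a fourth subgraph in any chosen region while keeping only three subgraphs in total.

**Lemma 1:** (*Exchange*) Given a configuration, a subgraph $S\in\mathcal F$, and a function $g:V\to[0,1]$, there is a random configuration whose edge costs $w'_{uv}$ satisfy:

1) $w'_{uv}=w_{uv}$ if $g_u=g_v=0$;
2) $w'_{uv}=b^S_{uv}(g)$ if $g_u=g_v=1$;
3) $\mathbb E\,w'_{uv}\le320\left(w_{uv}+b^S_{uv}(g)\right)$ for every edge.

The construction moves $\theta$ toward a random point of the negative octant and projects back onto the sphere. The $i$th subgraph remains $S_i$ where the $i$th coordinate is positive, and becomes $S$ where it is negative. Projecting a point $y$ costs a factor $\|y\|^{-2}$, and three is the least dimension in which this function is locally integrable.

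A configuration of minimum cost exists by compactness, and no exchange can improve it. Applying this fact to all the truncations of a vector $x$ gives the following result, proved in Appendix B.

**Proposition 2:** The cover obtained from a configuration of minimum total cost is $\Lambda$-good with $\Lambda=2.1\times10^7$.

Propositions 1 and 2 yield our first theorem.

**Theorem 1:** For every walk-summable model and every admissible class $\mathcal F$, there are $S_1,S_2,S_3\in\mathcal F$ such that

$$J_S^{-1}\preceq10^8\left(J_{S_1}^{-1}+J_{S_2}^{-1}+J_{S_3}^{-1}\right)\qquad\text{for all }S\in\mathcal F.$$

The inequality remains true if each $S_i$ is replaced by $S_i\cap H$, for any $H\supseteq S$.

The quantity $r^TJ_S^{-1}r$ is the sum over all walks in $S$, re-weighted by $r$ at both ends. Maximizing it over $S$ is the energy-norm counterpart of the maximum walk-sum problem of [3], which re-weights one end only. By Theorem 1, for every residual one of three fixed subgraphs solves this problem to within a constant factor. The last assertion applies to link failures. If only the links in $H$ are available, deleting the others from $S_1,S_2,S_3$ leaves a triple that dominates every available subgraph.

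## IV. Two Spanning Trees

When $\mathcal F$ is the class of forests, a good cover can be constructed directly. In a graph of minimum degree at least two, a *thread* is a path whose interior vertices have degree two and whose ends, which may coincide, have degree at least three. A component that is a cycle also counts as a thread, with an arbitrary vertex as both ends. The threads partition the edges. The *resistance* of a thread $\tau$ is $\rho(\tau)=\sum_{uv\in\tau}1/c_{uv}$.

Start with a working copy of $\mathcal G$ and with $T_1=T_2=\mathcal E$.

1) Delete vertices of degree at most one from the working graph until none remain. If the graph is empty, go to step 4.
2) Choose a thread $\tau$ of largest resistance. Lay it along $[0,1]$, giving each edge the length $\ell_{uv}=1/(c_{uv}\rho(\tau))$. Remove from $T_1$ an edge containing the point $1/3$, and from $T_2$ an edge containing the point $2/3$.
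3) Delete the edges and interior vertices of $\tau$ from the working graph, and return to step 1.
4) Extend $T_1$ and $T_2$ arbitrarily to spanning trees.

Step 4 is possible because both edge sets are acyclic. Indeed, a cycle of $\mathcal G$ first loses an edge of the working graph in step 3. It then contains all of $\tau$, and hence an edge missing from each $T_i$.

The following is proved in Appendix C.

**Proposition 3:** The trees $T_1,T_2$ carry a cover that is $288$-good for the class of forests.

**Theorem 2:** Every walk-summable model has two spanning trees such that

$$J_S^{-1}\preceq580\left(J_{T_1}^{-1}+J_{T_2}^{-1}\right)\qquad\text{for every forest }S\subseteq\mathcal E.$$

Given the model in diagonally dominant form, they can be found deterministically in $O(|\mathcal E|\log|V|)$ operations.

**Proof**: The inequality follows from Propositions 1 and 3. To implement the procedure, keep the ends and resistance of each thread in a priority queue. Each event deletes a thread or merges two threads, so there are $O(|\mathcal E|)$ queue operations. After initialization, a thread is traversed only when it is deleted. □

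For a model that is not already diagonally dominant, the rescaling requires one solve with $\bar J$, which does not depend on $h$.

## V. Comparison with Adaptive Schedules

Fix a $\Lambda$-good cover with $q\le3$, and put $C=720\,\Gamma$. For the covers of Sections III and IV, $C$ is an absolute constant. A *round* of the *fixed cycle* consists of steps on $S_1,\dots,S_q$, in order, with $\Omega=\omega I$ and $\omega\in\{\frac12,1\}$.

### A. Lookahead and a single round

We first bound the progress of an entire schedule in terms of its initial residual.

**Lemma 2:** (*Lookahead*) Suppose that a schedule uses subgraphs $G_1,\dots,G_N$ and produces the estimate $\widehat x$. Then

$$\|e^{(0)}\|_J^2-\|e^{(N)}\|_J^2\le2h^T\widehat x\le4\sum_{j=1}^N|h|^T\bar J_{G_j}^{-1}|h|.$$

**Proof**: The left side equals $2h^T\widehat x-\|\widehat x\|_J^2$, which gives the first inequality. For the second, the bound $|\delta|\le\bar\delta$ allows us to assume that $J$ is attractive and $h\ge0$. A step on $S$ then has $\delta,r\ge0$, so

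$$\delta^TJ\delta\le\delta^TJ_S\delta=\delta^T\Omega r\le\delta^Tr.$$

It therefore lowers the squared error by $2\delta^Tr-\delta^TJ\delta\ge\delta^TJ_S\delta$. Summing over the steps gives $\sum_j\delta_j^TJ_{G_j}\delta_j\le2h^T\widehat x$. Since $\widehat x=\sum_j\delta_j$, the Cauchy-Schwarz inequality yields $(h^T\widehat x)^2\le2h^T\widehat x\sum_jh^TJ_{G_j}^{-1}h$. □

**Lemma 3:** Suppose that $\omega=\frac12$, or that $J$ is attractive and $r\ge0$. A round started from residual $r$ lowers $\|e\|_J^2$ by at least $r^TBr/72$.

**Proof**: Let $r_i$ be the residual before the $i$th step, and let $a_i^2=r_i^TJ_{S_i}^{-1}r_i$. By (3), $\|\delta_i\|_J^2\le2\omega^2a_i^2$. In the attractive case with $r\ge0$, the factor two can be omitted. In either case the step lowers the squared error by $2\omega a_i^2-\|\delta_i\|_J^2\ge a_i^2/2$.

We also have $r=r_i+J\sum_{j<i}\delta_j$ and $J_{S_i}^{-1}\preceq2J^{-1}$. The triangle inequality gives $(r^TJ_{S_i}^{-1}r)^{1/2}\le2\sum_ja_j$. Since $q\le3$, it follows that $r^TBr\le36\sum_ja_j^2$. □

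### B. Comparison for every data vector

To compare schedules at high accuracy, we split the error into two parts. No schedule reduces the first part quickly, and the fixed cycle makes rapid progress as long as the second part is significant. The next two lemmas are proved in Appendices D and E.

**Lemma 4:** Let $J$ be attractive, $0<\alpha\le4$, and $\lambda=\alpha/(8\Gamma)$. Suppose that $0\le J\varphi\le\lambda M\varphi$. Every $N$-step schedule started with error $\varphi$ ends with squared error at least $\exp(-\alpha N)\|\varphi\|_J^2$.

**Lemma 5:** Let $J$ be attractive, $\lambda>0$, and $r=Je\ge0$. There is a vector $\varphi\le e$ with $0\le J\varphi\le\lambda M\varphi$ and

$$r^TBr\ge\frac{\|e\|_J^2-\|\varphi\|_J^2}{2+1/\lambda}.$$

For a given $h$, let $\Phi_N^*$ be the smallest walk-sum error bound attained by any $N$-step schedule. Let $\Phi_t$ be the bound after $t$ rounds of the fixed cycle.

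**Theorem 3:** For every walk-summable model, every $h$, and all $N\ge1$, $t\ge0$, and $0<\alpha\le4$,

$$\Phi_t\le\exp(\alpha N)\,\Phi_N^*+\exp(-\alpha t/C)\,\Phi_0. \tag{11}$$

In addition,

$$\Phi_0-\Phi_N\ge(\Phi_0-\Phi_N^*)/C. \tag{12}$$

**Proof**: By the definition of $\Phi$, we may assume that $J$ is attractive and $h\ge0$. Let $e$ and $r$ be the error and residual after $t$ rounds. By (M1), $e$ is superharmonic and $e\le e^{(0)}$.

Take $\lambda=\alpha/(8\Gamma)$, and let $\varphi$ be given by Lemma 5. Apply an optimal $N$-step schedule for $h$ to the initial error $\varphi$. Since $\varphi\le e^{(0)}$, (M1) and (M2) show that the resulting squared error is at most $\Phi_N^*$. Lemma 4 then gives $\|\varphi\|_J^2\le\exp(\alpha N)\Phi_N^*$.

Since $\lambda\le1/8$, we have $72(2+1/\lambda)\le90/\lambda=C/\alpha$. Also $\|\varphi\|_J^2\le\Phi_t$ by (M2). Lemmas 3 and 5 now give

$$\Phi_t-\Phi_{t+1}\ge\frac\alpha C\left(\Phi_t-\exp(\alpha N)\Phi_N^*\right),$$

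and (11) follows by induction.

For (12), apply the optimal schedule to $e$ itself. The resulting squared error is again at most $\Phi_N^*$. By Lemma 2, (8), and Lemma 3,

$$\Phi_t-\Phi_N^*\le4N\Gamma\,r^TBr\le288N\Gamma\,(\Phi_t-\Phi_{t+1}).$$

Thus $N$ rounds multiply the gap $\Phi_t-\Phi_N^*$ by at most $\exp(-1/(288\Gamma))\le1-1/C$. □

Inequality (12) gives a constant-factor solution, in the energy norm and using $qN$ steps, to the problem of choosing the next $N$ subgraphs jointly. Inequality (11) shows that the fixed cycle also recovers nearly all the digits of accuracy of the best schedule.

**Corollary 1:** Let $\varepsilon,\zeta\in(0,1)$. If some $N$-step schedule attains $\Phi\le\varepsilon\Phi_0$, then $\Phi_t\le2\varepsilon^{1-\zeta}\Phi_0$ for all $t\ge C\left(N/\zeta+\ln(1/\varepsilon)\right)$.

**Proof**: Take $\alpha=\min\{4,\zeta\ln(1/\varepsilon)/N\}$ in (11). □

### C. Comparison of exact errors

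In a model with mixed signs, cancellation can make the exact error much smaller than $\Phi$. The next result accounts for this. Let $N_*$ be the least $N$ such that, for every $h$, some $N$-step schedule halves $\|e\|_J^2$. The schedule may depend on $h$. Let $\nu$ be the largest eigenvalue of $J^{-1}M$.

**Theorem 4:** In every walk-summable model, $N_*=\Theta(1+\nu)$, with constants depending only on $\Lambda$. Each round of the fixed cycle with $\omega=\frac12$ multiplies $\|e\|_J^2$ by at most $1-1/(CN_*)$, for every error $e$.

**Proof**: By (9), $B\succeq J^{-1}/(2+\nu)$. By Lemma 3, a round multiplies the squared error by at most $1-1/(72(2+\nu))$. In particular, $N_*=O(1+\nu)$.

It remains to show that $\nu\le8\Gamma N_*$, since then $72(2+\nu)\le CN_*$. Assume that $\nu>0$. Choose $x\ne0$ with $Mx=\nu Jx$, and put $h=Jx$. As $M$ is diagonal and nonnegative, $|h|=M|x|/\nu$. The inequality $M\preceq\Gamma\bar J_S$ implies $M\bar J_S^{-1}M\preceq\Gamma M$. Hence, for every $S\in\mathcal F$,

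$$|h|^T\bar J_S^{-1}|h|\le\frac{\Gamma\,x^TMx}{\nu^2}=\frac\Gamma\nu\|x\|_J^2.$$

The initial error is $x$, so Lemma 2 gives $\frac12\le4N_*\Gamma/\nu$. □

The worst-case speed of the best adaptive schedule is therefore determined, up to a constant, by one eigenvalue. Furthermore, $B\preceq6J^{-1}$ by (3). Conjugate gradients preconditioned by $B$ thus reaches relative error $\varepsilon$ in $O(\sqrt{N_*}\log(2/\varepsilon))$ iterations.

## VI. Fewer Subgraphs Do Not Suffice

Both examples below are attractive, with $c_{uv}=1$. We use the formula $(J_S^{-1})_{vv}=\max_{x\neq0}x_v^2/x^TJ_Sx$. If $v$ is within distance $j$ of an endpoint of an edge outside $S$, then

$$(J_S^{-1})_{vv}\le j+1. \tag{13}$$

To see this, apply (2) and the Cauchy-Schwarz inequality along a shortest path to the nearest such endpoint.

### A. One tree

Let $J=(2+n^{-2})I-A$, where $A$ is the adjacency matrix of the $n$-cycle. The procedure of Section IV gives $\ell_{uv}=1/n$, so $M\preceq36n^{-2}I$ by (15) in Appendix C. Thus $\nu\le36$, and the two-tree cycle halves the squared error in $O(1)$ rounds.

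Testing with $x=\mathbf 1$ gives $(J^{-1})_{vv}\ge n$, and so $B_{vv}\ge n/38$ for every $v$. By (13), any single tree $T$ has $(J_T^{-1})_{vv}\le1$ at an endpoint of its omitted edge. No single tree can therefore dominate both $T_1$ and $T_2$ within a factor $o(n)$.

The same example separates our two trees from the greedy rule of [3]. Number the edges consecutively, and let $h$ be the unit vector at an endpoint of the first edge. That rule gives positive weight only to edges that meet the support of the residual. After each ET step, this support lies in the two ends of the omitted edge, so at most three edges have positive weight. If ties are broken by omitting the lowest-numbered edge, the omitted edge is always among the first four. By Lemma 2 and (13), $N$ steps lower the squared error by at most $20N$. Halving it therefore takes at least $n/40$ steps.

### B. Two subgraphs

Let $J=4I-A$ on the square grid with $3k+1$ vertices per side. Let $\mathcal F$ consist of the subgraphs whose components have at most $k$ vertices.

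**Proposition 4:** For any $S_1,S_2\in\mathcal F$, there are a vertex $v$ and a subgraph $S\in\mathcal F$ with $(J_{S_1}^{-1}+J_{S_2}^{-1})_{vv}\le2$ and $(J_S^{-1})_{vv}=\Omega(\log k)$.

**Proof**: Call a vertex *$i$-interior* if all four of its edges belong to $S_i$. Two $i$-interior vertices that are adjacent, or diagonally adjacent, lie in the same component of $S_i$. Suppose that every vertex of the central $(k+1)\times(k+1)$ square is $1$-interior or $2$-interior. The Hex theorem [16] states that any two-coloring of this square has a monochromatic chain joining opposite sides, with diagonal moves allowed. Such a chain puts at least $k+1$ vertices in one component, which is a contradiction. Some central vertex $v$ is therefore of neither type, and (13) gives the first bound.

Let $S$ be the box of radius $R=\lfloor(\sqrt k-1)/2\rfloor$ centered at $v$. At $\ell_\infty$ distance $i\le R$ from $v$, give $x$ the value $\sum_{j=i}^R1/(8j+4)$, and set $x=0$ elsewhere. There are $8j+4$ edges between distances $j$ and $j+1$, so $x^TJ_Sx=x_v$. Hence $(J_S^{-1})_{vv}\ge x_v=\Omega(\log k)$. □

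## VII. Conclusion

In a walk-summable model, the power of an entire admissible class is captured, up to an absolute constant, by three of its members. For trees, two members suffice. These subgraphs do not depend on the data, and cycling through them is competitive with every adaptive schedule. Unbounded gains come from using more than one subgraph and choosing them well, and they do not require adapting to the residual.

Two questions remain. The first is the size of the best constants, which we have not tried to optimize. The second is the complexity of finding the three subgraphs. Appendix F gives a local search that is efficient for small blocks, but we do not have an efficient construction for large blocks or for subgraphs of bounded treewidth.

## Appendix

### A. Proof of Lemma 1

Let $\xi$ be uniform on the part of the unit ball of $\mathbb R^3$ with positive coordinates. Put

$$y(v)=(1-g_v)\theta(v)-g_v\xi,\qquad \widehat y(v)=y(v)/\|y(v)\|.$$

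Almost surely, no $y(v)$ vanishes. Define $\theta_i'=|\widehat y_i|$ and

$$S_i'=\{uv\in S_i:\ y_i(u),y_i(v)>0\}\ \cup\ \{uv\in S:\ y_i(u),y_i(v)<0\}.$$

The two sets belong to $\mathcal F$ and have no vertex in common, so $S_i'\in\mathcal F$.

If $g_u=g_v=0$, then $\theta'=\theta$ at both ends. Membership of $uv$ in the $i$th subgraph changes only if $\theta_i(u)\theta_i(v)=0$, in which case it does not affect the cost. This proves 1). If $g_u=g_v=1$, then $\theta'=\xi/\|\xi\|$ at both ends, and $uv\in S_i'$ exactly when $uv\in S$. This proves 2).

For 3), we compare $b^{S_i'}_{uv}(\theta_i')$ with $(\widehat y_i(u)-\widehat y_i(v))^2$. There are three cases.

- If $y_i(u)y_i(v)\le0$, the former is at most the latter.
- If both values are positive, the excess is $2\widehat y_i(u)\widehat y_i(v)\mathbf 1\{uv\notin S_i\}$, and $y_i\le\theta_i$ at both ends.
- If both are negative, the excess is $2\widehat y_i(u)\widehat y_i(v)\mathbf 1\{uv\notin S\}$, and $|y_i|\le g\xi_i$ at both ends.

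We also have the identity

$$\|y(u)-y(v)\|^2=\big(\|y(u)\|-\|y(v)\|\big)^2+\|y(u)\|\,\|y(v)\|\,\|\widehat y(u)-\widehat y(v)\|^2.$$

Summing over $i$ therefore gives

$$\|y(u)\|\,\|y(v)\|\,w'_{uv}\le\|y(u)-y(v)\|^2+2\sum_{i:\,uv\notin S_i}\theta_i(u)\theta_i(v)+2g_ug_v\mathbf 1\{uv\notin S\}.$$

Since $\|y(u)-y(v)\|\le\|\theta(u)-\theta(v)\|+2|g_u-g_v|$, the right side is at most $5(w_{uv}+b^S_{uv}(g))$.

By the Cauchy-Schwarz inequality, it now suffices to show that $\mathbb E\|y(v)\|^{-2}\le64$ for every $v$. If $g_v\le7/16$, then $\|y(v)\|\ge1-2g_v\ge1/8$. Otherwise, write $\|y(v)\|=g_v\|\xi-z\|$ for a fixed point $z$. The vector $\xi$ is uniform on a set of volume $\pi/6$. Among sets of this volume, the integral of $\|\xi-z\|^{-2}$ is largest for the ball of radius $1/2$ about $z$, where it equals $2\pi$. Hence $\mathbb E\|y(v)\|^{-2}\le12(16/7)^2<64$. □

### B. Proof of Proposition 2

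Consider any configuration, and fix $S\in\mathcal F$ and $x\ge0$. Let $\eta=1/2000$. For $s>0$, apply Lemma 1 with

$$g^s_v=\min\left\{1,\ \frac{(x_v-s)_+}{\eta s}\right\},$$

and let $W_s'$ be the resulting total cost.

For a given edge $uv$, write $x_-=\min(x_u,x_v)$, $x_+=\max(x_u,x_v)$, $\Delta=x_+-x_-$, and $m=x_-/(1+\eta)$. If $s\ge x_+$, then $g^s=0$ at both ends. If $s\le m$, then $g^s=1$ at both ends. The three parts of Lemma 1 thus give

$$w_{uv}-\mathbb E\,w_{uv}'\ge w_{uv}\mathbf 1\{s\le m\}-320\,w_{uv}\mathbf 1\{m<s<x_+\}-320\,b^S_{uv}(g^s).$$

We integrate this inequality against $2s\,ds$. The first indicator integrates to $m^2$. The second integrates to

$$x_+^2-m^2\le\left((1+\eta)^3-1\right)m^2+(1+1/\eta)\Delta^2.$$

For the last term, the Cauchy-Schwarz inequality gives

$$(g^s_u-g^s_v)^2\le\Delta\int_{x_-}^{x_+}\frac{\mathbf 1\{s<z<(1+\eta)s\}}{\eta^2s^2}\,dz.$$

The integral of the right side against $2s\,ds$ is $2\Delta^2\ln(1+\eta)/\eta^2\le2\Delta^2/\eta$. Also $g^s_ug^s_v\le\mathbf 1\{s<x_-\}$, which integrates to $x_-^2\le x_ux_v$. Consequently,

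$$\int_0^\infty b^S_{uv}(g^s)\,2s\,ds\le\frac2\eta\,b^S_{uv}(x).$$

Now use $w_{uv}\le2$, $\Delta^2\le b^S_{uv}(x)$, and $320((1+\eta)^3-1)<0.481$. The integrated decrease on the edge is at least

$$0.519\,w_{uv}m^2-320\cdot8002\;b^S_{uv}(x).$$

Multiplying by $c_{uv}$ and summing over the edges gives

$$\int_0^\infty(W-\mathbb E\,W_s')\,2s\,ds\ \ge\ \frac12\sum_{uv}c_{uv}w_{uv}\min(x_u^2,x_v^2)-2.6\times10^6\,D_S(x). \tag{14}$$

For a configuration of minimum cost, the left side is nonpositive. Since $d_{uv}\le4w_{uv}$ and $D_S(x)\le x^T\bar J_Sx$, we obtain (6) with $\Lambda=2.1\times10^7$. □

### C. Proof of Proposition 3

Set $\ell_{uv}=0$ for the edges deleted in step 1.

**The cover.** We define $p:V\to[0,1]$ by undoing the deletions in reverse order. A vertex deleted with degree one copies the value of its neighbor, and a vertex deleted with degree zero receives the value $0$. When a thread is restored, its ends $a,b$ already have values. Interpolate linearly along it, through the values $p(a),0,1,p(b)$ at the points $0,\frac13,\frac23,1$. The slope is at most three in absolute value.

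Let $p_1=p$ and $p_2=1-p$. Every edge satisfies $|p_i(u)-p_i(v)|\le3\ell_{uv}$. An edge omitted from $T_i$ contains a zero of the interpolated $p_i$, so it satisfies $p_i(u)+p_i(v)\le3\ell_{uv}$. Hence

$$d_{uv}\le18\,\ell_{uv}^2. \tag{15}$$

It remains to show that $\sum_{uv}c_{uv}\ell_{uv}^2\min(x_u^2,x_v^2)\le16D_S(x)$ for every forest $S$ and every $x\ge0$.

**Resistances in a competing forest.** Root each component of $S$. Call an ordered pair $(u,v)$ of neighbors in $\mathcal G$ *descending* if $uv\notin S$ or if $v$ is a child of $u$. Working upward from the leaves, define

$$Z_{uv}=\begin{cases}1/c_{uv},&uv\notin S,\\ 1/c_{uv}+1/Y_v,&v\text{ a child of }u,\end{cases}\qquad Y_v=\sum_{z:\ (v,z)\text{ descending}}\frac1{Z_{vz}},$$

with $1/0=\infty$. Consider the working graph at a moment when step 2 selects a thread of resistance $\rho$. We claim that $Z_{uv}\le2\rho$ for every descending pair in this graph.

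If $v$ is a child of $u$ and $z\ne u$ is another neighbor of $v$, then $(v,z)$ is descending and

$$Z_{uv}\le1/c_{uv}+Z_{vz}. \tag{16}$$

In a component that is a cycle, apply (16) around the cycle until an edge outside $S$ is reached. This gives $Z_{uv}\le\rho$.

In any other component, let $t_{uv}\le\rho$ be the resistance from $u$, through $v$, to the end of the thread containing $uv$. We show that $Z_{uv}\le t_{uv}+\rho$, by induction upward from the leaves. This is immediate if $uv\notin S$. If $v$ is a child of $u$ with degree two in the working graph, it follows from (16). If $v$ has degree at least three, then at least two descending pairs of the working graph leave $v$, each with $Z\le2\rho$. Thus $1/Y_v\le\rho$, which completes the induction and proves the claim.

For an edge of $S$ from a parent $u$ to a child $v$, put

$$\beta_{uv}=\frac1{c_{uv}Z_{uv}}=\frac{Y_v}{c_{uv}+Y_v}.$$

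The claim gives $\ell_{uv}\le2\beta_{uv}$.

**A Hardy inequality on the forest.** Minimizing over $x_v$ shows that

$$c_{uv}(x_u-x_v)^2+\tfrac12Y_vx_v^2\ \ge\ \frac{c_{uv}\beta_{uv}}{2-\beta_{uv}}\,x_u^2\ \ge\ \left(\tfrac12c_{uv}\beta_{uv}+\tfrac14c_{uv}\beta_{uv}^2\right)x_u^2.$$

Let $\gamma_u=\sum_{v:\,uv\notin S}c_{uv}$. The sum of $c_{uv}\beta_{uv}$ over the children of $u$ equals $Y_u-\gamma_u$. When we sum the last display over the edges of $S$, the terms $Y_vx_v^2$ cancel at all non-root vertices. Discarding the nonnegative root terms on the right gives

$$\tfrac14\sum_{uv\in S}c_{uv}\beta_{uv}^2x_u^2\le\sum_{uv\in S}c_{uv}(x_u-x_v)^2+\tfrac12\sum_v\gamma_vx_v^2.$$

Using $\ell_{uv}\le2\beta_{uv}$ on $S$ and $\ell_{uv}\le1$ elsewhere, we conclude that

$$\sum_{uv\in\mathcal E}c_{uv}\ell_{uv}^2\min(x_u^2,x_v^2)\le16\sum_{uv\in S}c_{uv}(x_u-x_v)^2+\tfrac{17}2\sum_v\gamma_vx_v^2\le16D_S(x).$$

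With (15), this gives $\Lambda=18\cdot16=288$. □

### D. Proof of Lemma 4

Assume that $\varphi\ne0$. Since $\mathcal G$ is connected and $J\varphi\ge0$, we have $\varphi>0$. Let $P$ be the diagonal matrix with $P\varphi=J\varphi$. By (9), $0\preceq P\preceq\lambda M\preceq(\alpha/8)J_S$ for all $S\in\mathcal F$.

For $s\in[0,1]$, put $J(s)=J-(1-s)P$. The identity

$$x^T(J-P)x=\sum_{uv}c_{uv}\varphi_u\varphi_v\left(\frac{x_u}{\varphi_u}-\frac{x_v}{\varphi_v}\right)^2$$

shows that $J(s)\succeq sJ$. Thus $J(s)$ is an attractive walk-summable model for $s>0$. For all $s\in[0,1]$ and $S\in\mathcal F$, we also have

$$J_S(s)\succeq\tfrac12J_S\succeq(4/\alpha)P. \tag{17}$$

Fix the schedule, and let $E(s)$ be the product of its error matrices (4) in the model $J(s)$. Define

$$F(s)=\frac{\varphi^TPE(s)\varphi}{\varphi^TP\varphi}.$$

Since $J(0)\varphi=0$, every step fixes $\varphi$ when $s=0$. Hence $F(0)=1$.

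For $s>0$, apply Lemma 2 to $J(s)$ with $h=J(s)\varphi=sP\varphi$. That lemma does not require diagonal dominance. The estimate is $\widehat x=\varphi-E(s)\varphi$, and (17) implies $PJ_S(s)^{-1}P\preceq(\alpha/4)P$. Therefore

$$s\,(1-F(s))\,\varphi^TP\varphi=h^T\widehat x\le2N\,\frac\alpha4\,s^2\,\varphi^TP\varphi,$$

so $F(s)\ge1-\alpha Ns/2$.

We now use log-convexity, as in [17]. Each entry of $J_S(s)^{-1}$ is a convergent walk-sum. Each term of that sum is a nonnegative constant times a product of factors $1/(J_{vv}-(1-s)P_{vv})$, and these factors are log-convex in $s$. By (4), $F$ is a sum of terms of the same kind. Hölder's inequality gives $F(s)\le F(0)^{1-s}F(1)^s=F(1)^s$. Letting $s\to0$ yields $F(1)\ge\exp(-\alpha N/2)$.

Finally, $P\varphi=J\varphi$, so the Cauchy-Schwarz inequality gives $\|E(1)\varphi\|_J\ge F(1)\|\varphi\|_J$. □

### E. Proof of Lemma 5

Let $L=J-\lambda M$, which has nonpositive off-diagonal entries. Choose $\varphi$ to maximize $\sum_v\varphi_v$ over the nonempty compact set

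$$\{\varphi:\ 0\le\varphi\le e,\ L\varphi\le0\}.$$

Put $f=e-\varphi$ and $U=\{v:f_v>0\}$.

If $v\in U$, then $(L\varphi)_v=0$, since otherwise $\varphi_v$ could be increased. If $v\notin U$, then $(Jf)_v\le0$, and so $(J\varphi)_v\ge r_v\ge0$. In both cases $0\le(J\varphi)_v\le\lambda(M\varphi)_v$.

If $U$ is nonempty, the principal submatrix of $L$ on $U$ is positive definite. Otherwise the Perron-Frobenius theorem would give a nonzero vector $z\ge0$, supported in $U$, with $Lz\le0$ on $U$. The same inequality holds outside $U$ by the signs of the entries of $L$. A small multiple of $z$ could then be added to $\varphi$, contradicting maximality. It follows that $f^TMf\le\|f\|_J^2/\lambda$.

Let $a=1/(2+1/\lambda)$. By (9),

$$r^TBr\ge2a\,r^Tf-a^2f^T(2J+M)f\ge a\left(2e^TJf-\|f\|_J^2\right)=a\left(\|e\|_J^2-\|\varphi\|_J^2\right).\qquad\square$$

### F. Finding the three subgraphs by local search

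An exact minimizer is not needed in Proposition 2. Given a configuration, define $M_w$ by (7) with $w_{uv}$ in place of $d_{uv}$. If $M_w\preceq2\times10^7\bar J_S$ for all $S\in\mathcal F$, then the associated cover is $4\times10^7$-good, which suffices for Theorem 1.

Otherwise some $S$ and some $x\ge0$ violate this inequality. As in the proof of Proposition 1,

$$x^TM_wx\le3\sum_{uv}c_{uv}w_{uv}\min(x_u^2,x_v^2)+4\,x^T\bar J_Sx.$$

The right side of (14) is then at least $x^T\bar J_Sx\ge\lambda_{\min}(\bar J)\|x\|_\infty^2$. Draw $s$ with density $2s/\|x\|_\infty^2$ on $(0,\|x\|_\infty)$, and perform the exchange with $g^s$. This lowers $W$ by at least $\lambda_{\min}(\bar J)$ in expectation. Since $0\le W\le\operatorname{tr}J$, the search stops after at most $\operatorname{tr}J/\lambda_{\min}(\bar J)$ exchanges in expectation.

Because $\bar J_S$ is block diagonal over the components of $S$, it is enough to test the connected members of $\mathcal F$. The search therefore takes an expected number of operations polynomial in $|V|$ and the condition number of $\bar J$ whenever these members can be listed in polynomial time. This includes blocks of $O(\log|V|)$ vertices in graphs of bounded degree.
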